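\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\enc}{\mathsf{c}}
\newcommand{\supp}{\mathsf{supp}}

\begin{document}

\title{Short Proofs for Locally Decodable\\ Compression of Sparse Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit zero-error, variable-length compression of a uniformly random
binary sequence of length $n$ and weight $r$, when a decoder that knows the
codeword length must recover any requested source bit from at most $d$
codeword bits. Pananjady and Courtade bounded the average blocklength from
below for adaptive decoders, and from above for non-adaptive ones. We give
short, self-contained proofs of both bounds for all $r$, $d$ and $n$. The
lower bound follows from one injection and the binomial theorem. The upper
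bound follows from a truncated Bloom filter and the mean of a geometric
random variable, and its constant improves from $30$ to $6$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A source code is \emph{locally decodable} if each source bit can be read
from a few bits of the codeword. This property matters when a large file is
stored once and then consulted one entry at a time. A typical example is the
adjacency matrix of a sparse graph: it is highly compressible, but one would
rather not decompress all of it to test for a single edge.

For codewords of fixed length, locally decodable compression of sparse
sequences is the static membership problem in the bit-probe model. Buhrman et
al.\ \cite{bitvector} obtained a lower bound for this problem by recording
the probes made on members of the stored set, and Radhakrishnan, Sen and
Venkatesh \cite{rsv} sharpened it using linear algebra. Upper bounds for
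non-adaptive probes can be found in \cite{garg,baig}. If occasional false
positives are acceptable, one can use a Bloom filter \cite{bloom}, which
answers a query with the AND of a few hashed bits. Local decoding of random
sources has also been studied in information theory; see, e.g.,
\cite{makhdoumi,mazumdar}.

Our starting point is the work of Pananjady and Courtade \cite{pc}, who
allowed the codeword length to vary and revealed it to the
decoder.\footnote{Their work later appeared in journal form \cite{pcjournal}.
We have not consulted that version, and all comparisons here refer to
\cite{pc}.} Their main result is a pair of non-asymptotic bounds on the
average blocklength, which match up to constant factors when $r$ and $d$ are
fixed. Their proofs, the simplest previously known to us, each require a
substantial calculation. The converse applies the LYM inequality at every
length, and then estimates a sum of maxima of binomial coefficients in two
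separate regimes. The achievability proof uses, for every length, a random
subset of the source coordinates whose size grows with that length. The
probability of successful encoding therefore changes from one length to the
next, and the expected length is a series of products, which is controlled
through two integral comparisons and a Gamma integral.

\subsection*{Our Contributions}
We prove both bounds at full strength, and remove the need for these
calculations. For the converse, we record the end of the codeword as one more
probe. All lengths up to a given threshold are then counted together, and the
binomial theorem bounds the count in every regime at once. For achievability,
we take a Bloom filter of one fixed size and redraw it until it makes no
errors and all of its $1$s lie in a short prefix. We store the prefix, and
record the number of redraws by appending that many $0$s. The trials are now
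identically distributed, so the codeword length is a constant plus a
geometric random variable.

Several ingredients are borrowed. Identifying a sequence by the probes made
on its support is the idea of \cite[Theorem~6]{bitvector}, and is also used
in \cite{pc}. From \cite{pc} we keep the AND decoder, the independent random
probe sets for each length, and the rule of using the first length that
works. Storing the index of the first successful hash function is standard in
perfect hashing (e.g., \cite{recsplit}), and compressing a large, sparse
Bloom filter was proposed, for transmission, by Mitzenmacher
\cite{mitzenmacher}. No result from these papers is assumed below.

\section{Notation and Problem Setting}\label{sec:setting}
Fix integers $n\geq 1$, $0\leq r\leq n$ and $d\geq 0$, and abbreviate
\begin{align}
N\triangleq\binom{n}{r},\qquad m\triangleq rd+1 .
\end{align}
We write $[k]=\{1,\dots,k\}$. For a binary string $b$, its length is
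$\ell(b)$ and the set of positions of its $1$s is $\supp(b)$. The source $X$
is uniform on $\binom{[n]}{r}$, the set of $x\in\{0,1\}^n$ with
$|\supp(x)|=r$.

\begin{definition}
An \emph{$(r,d,n)$ code} is a map $\enc\colon\binom{[n]}{r}\to\{0,1\}^*$
together with a deterministic decoder such that, for every $x$ and every
$j\in[n]$, the decoder outputs $x_j$ when given $j$ and $\ell(\enc(x))$,
after probing at most $d$ bits of $\enc(x)$. The code is \emph{non-adaptive}
if the probed positions depend only on $j$ and $\ell(\enc(x))$.
\end{definition}

Correct decoding forces $\enc$ to be injective. Let $\enc_q(x)$ be the $q$th
bit of $\enc(x)$, and let $S(x,j)$ be the set of at most $d$ positions of
$\enc(x)$ that are probed on query $j$. Whether or not the probes are
adaptive, the following holds.
\begin{itemize}
\item[$(\ast)$] If $\enc(y)$ has the same length as $\enc(x)$ and agrees with
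it on $S(x,j)$, then $y_j=x_j$.
\end{itemize}
Indeed, the decoder runs identically on the two codewords. Our converse uses
only $(\ast)$, so it also covers \cite[Definition~1]{pc}, which asks only
that such sets exist.

The only estimates of binomial coefficients that we need are the standard
ones
\begin{align}
\binom{a}{i}\leq\Big(\frac{ea}{i}\Big)^{i}\ \ (i\geq1),\quad
\binom{a}{i}\geq\Big(\frac{a}{i}\Big)^{i}\ \ (1\leq i\leq a).
\label{standard}
\end{align}

\section{Main Results}\label{sec:results}
We state the two bounds here and prove them in Section~\ref{sec:proofs}. The
first is exactly \cite[Theorem~1]{pc}.

\begin{theorem}\label{thm:lower}
Every $(r,d,n)$ code, adaptive or not, satisfies
\begin{align}
\EE[\ell(\enc(X))]+1\geq
\frac{rd+1}{4e}\left(\binom{n}{r}^{1/(rd+1)}-1\right).\label{lower}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $r,d,n$, some non-adaptive $(r,d,n)$ code satisfies
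\begin{align}
\EE[\ell(\enc(X))]\leq 6\,(rd+1)\,n^{r/(rd+1)}.\label{upper}
\end{align}
\end{theorem}

By \eqref{standard} we have $n^r\leq (r+1)^{r+1}\binom{n}{r}$, so the right
side of \eqref{upper} is at most
\begin{align}
6\,(rd+1)\left((r+1)^{r+1}\binom{n}{r}\right)^{1/(rd+1)}.
\end{align}
This is the bound of \cite[Theorem~2]{pc}, with $6$ in place of $30$. For
example, if $r,d\geq1$ are fixed and $n\to\infty$, we recover the conclusion
of \cite{pc} that the optimal average blocklength is $\Theta(n^{r/(rd+1)})$.

Each proof explains the quantity $rd+1$. In the converse, a sequence is
determined by $rd$ probes and one end marker. In the construction, keeping
only $K$ bits of an $M$-bit filter takes on the order of $(M/K)^{rd}$ trials,
and each trial costs one bit of padding. The two costs balance when
$K^{rd+1}=M^{rd}$.

\section{Proofs of Main Results}\label{sec:proofs}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
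Associate with each sequence $x$ the set
\begin{align}
\sigma(x)\triangleq{}&
\big\{(q,\enc_q(x)) : q\in S(x,j),\ j\in\supp(x)\big\}\notag\\
&\cup\big\{(\ell(\enc(x))+1,\,1)\big\},
\end{align}
which has at most $m$ elements. The map $\sigma$ is injective. To see this,
suppose $\sigma(x)=\sigma(y)$. The pair with the largest first coordinate
shows that the two codewords have the same length, and the other pairs show
that they agree on $S(x,j)$ for every $j\in\supp(x)$. By $(\ast)$,
$\supp(x)\subseteq\supp(y)$. Both sets have size $r$, so $x=y$.

List the sequences as $x_{(1)},\dots,x_{(N)}$ in order of nondecreasing
codeword length, and put $L_t=\ell(\enc(x_{(t)}))+1$. Then
$\sigma(x_{(1)}),\dots,\sigma(x_{(t)})$ are distinct subsets of
$[L_t]\times\{0,1\}$ of size at most $m$. Hence
\begin{align}
t\leq\sum_{i=0}^{m}\binom{2L_t}{i}
&\leq\sum_{i=0}^{m}\binom{m}{i}\Big(\frac{2eL_t}{m}\Big)^{i}\notag\\
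&=\Big(1+\frac{2eL_t}{m}\Big)^{m}.\label{count}
\end{align}
The second inequality holds term by term, since for $1\leq i\leq m$,
\eqref{standard} gives $\binom{2L_t}{i}\leq(2eL_t/i)^i$ and
$(m/i)^i\leq\binom{m}{i}$.

Thus $L_t\geq\frac{m}{2e}f(t)$, where $f(t)=t^{1/m}-1$. Since $f$ is concave
and $f(1)=0$, we have $f(t)+f(N+1-t)\geq f(N)$ for $t\in[N]$. Averaging over
$t$ yields
\begin{align*}
\EE[\ell(\enc(X))]+1=\frac1N\sum_{t=1}^{N}L_t
\geq\frac{m}{2e}\cdot\frac{f(N)}{2},
\end{align*}
which is \eqref{lower}.
\end{IEEEproof}

\vspace{4pt}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
If $rd=0$, assign codewords of lengths $1,\dots,N$. The length then
identifies the sequence, and $N\leq n^r$ gives \eqref{upper}. So assume
$r,d\geq1$, and set
\begin{align}
M=\lceil 2rd\,n^{1/d}\rceil,\qquad \lambda=M^{rd/m},\qquad
K=\lceil\lambda\rceil .
\end{align}
Note that $K\leq M\leq 2m\,n^{1/d}$.

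{\bf Codebook Construction:} For every $j\in[n]$ and every integer $k\geq K$,
draw $d$ points uniformly from $[M]$, with replacement, and let $T_{j,k}$ be
the set of points drawn. All draws are independent. For a sequence $x$, put
$U_k(x)=\bigcup_{j\in\supp(x)}T_{j,k}$, and call $k$ \emph{good} for $x$ if
\begin{enumerate}
\item[(C1)] $U_k(x)\subseteq[K]$; and
\item[(C2)] $T_{j,k}\not\subseteq U_k(x)$ for every
$j\in[n]\setminus\supp(x)$.
\end{enumerate}

{\bf Encoding procedure:} Find the least $k\geq K$ that is good for $x$, and
let $\enc(x)$ be the string of length $k$ with support $U_k(x)$. This string
exists by (C1).

{\bf Decoding procedure:} Given $j$ and the length $k$, output $0$ if
$T_{j,k}\not\subseteq[K]$, and otherwise output the AND of the bits in
positions $T_{j,k}$. This takes at most $d$ non-adaptive probes. By (C1) the
output is $1$ exactly when $T_{j,k}\subseteq U_k(x)$, and by (C2) this
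happens exactly when $x_j=1$.

{\bf Performance Analysis:} Fix $x$ and $k$. Condition (C1) asks that $rd$
independent points land in $[K]$, which has probability
$(K/M)^{rd}\geq(\lambda/M)^{rd}=1/\lambda$. Now condition on any values of
these points. Since $|U_k(x)|\leq rd$, a union bound shows that (C2) fails
with probability at most $n(rd/M)^d\leq 1/2$. So $k$ is good with probability
$p\geq 1/(2\lambda)$.

The trials $k=K,K+1,\dots$ are independent and identically distributed, so
the number of trials up to and including the first good one is geometric with
mean $1/p$. Averaging over the random codebook $\mathcal{C}$, we obtain
\begin{align}
\EE_{\mathcal{C}}[\ell(\enc(x))]=K-1+\frac1p\leq 3\lambda
\leq 6m\,n^{r/m}.\label{mean}
\end{align}
In particular, all $N$ sequences almost surely receive a codeword. As
\eqref{mean} holds for every $x$, it holds on average over $x$, and so some
codebook satisfies \eqref{upper}.
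\end{IEEEproof}

\section{Concluding remarks}\label{sec:conclusion}
This completes the proofs of both bounds of \cite{pc}. We have not determined
the optimal constants, nor closed the gap between the bounds in the regimes
where they differ in order. We end with two variations that the arguments
give at little extra cost. Neither is needed above.

\subsection{Worst-case blocklength}
Let $r,d\geq1$ and $h=1+\ln N$. Then some non-adaptive $(r,d,n)$ code
satisfies
\begin{align}
\max_x\,\ell(\enc(x))\leq 6m\,(h\,n^{r})^{1/m}+1.\label{worst}
\end{align}
To prove this, run the same construction with $\lambda=(hM^{rd})^{1/m}$. We
still have $K\leq M$, because
$h\leq 1+rd\ln(n^{1/d})\leq rd\,n^{1/d}\leq M$. A trial is now good with
probability $p\geq\frac12(\lambda/M)^{rd}=h/(2\lambda)$. For a given $x$, the
first $\lceil2\lambda\rceil$ trials therefore all fail with probability at
most $e^{-h}<1/N$. By a union bound, there is a codebook in which every
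codeword has length at most $K-1+\lceil2\lambda\rceil\leq3\lambda+1$, and
\eqref{worst} follows. The extra factor $h^{1/m}$ is at most $2$ whenever
$rd+1\geq\log_2 h$.

\subsection{A sharper constant in the converse}
The dimension argument of \cite{rsv}, combined with the end marker, replaces
$4e$ by $2e$ in \eqref{lower}. Fix $t\in[N]$. For $s\leq t$, form
$z^{(s)}\in\{0,1\}^{L_t}$ by appending a $1$ and then $0$s to
$\enc(x_{(s)})$. Let $P_s(z)$ be the indicator that $z_q=b$ for all
$(q,b)\in\sigma(x_{(s)})$. This is a real multilinear polynomial of degree at
most $m$ in $L_t$ variables, and $P_s(z^{(s)})=1$. If $u<s$, then
$P_s(z^{(u)})=0$: when $L_u<L_s$ the end marker does not match, and when
$L_u=L_s$ a complete match would give $x_{(u)}=x_{(s)}$ by $(\ast)$. So
$P_1,\dots,P_t$ are linearly independent, and
$t\leq\sum_{i=0}^m\binom{L_t}{i}$. The proof of Theorem~\ref{thm:lower} now
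continues from \eqref{count} with $L_t$ in place of $2L_t$.

\end{document}
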